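# Learning a Random Spin Chain from Its Ground State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local Hamiltonian can be estimated from a steady state by finding the null vector of a matrix of local expectation values. The cost is set by the spectral gap $\Delta$ of this matrix, and it has been unclear whether $\Delta$ is exponentially small in the number of qubits $n$ for generic ground states. We rule this out for open qubit chains whose fields and nearest-neighbour couplings are independent Gaussians with bounded means and any fixed positive variance. With constraints on six consecutive sites, $\Delta\ge\exp[-(\log n)^C]$ with probability at least $1-1/n$ for all large $n$. The bound holds simultaneously for ground states and for all Gibbs states below any fixed temperature. It requires neither weak interactions, an energy gap, nor decay of correlations. Such a chain can therefore be learned up to scale from quasi-polynomially many copies of its ground state. A fixed interval can be learned, with high probability, from a number of copies independent of $n$. The main tool is a unique continuation theorem for random spin chains.

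## I. Introduction

Many quantum simulators are built to prepare low-energy states, and it is natural to ask whether those states reveal which Hamiltonian the device implements. Qi and Ranard [1], Chertkov and Clark [2], and Bairey, Arad and Lindner [3] reduced this question to linear algebra: the couplings lie in the kernel of a measurable matrix. Evans, Harper and Flammia [4] bounded the resulting sample complexity by a polynomial in $n$ and $1/\Delta$. They also pointed out that nothing known prevents $1/\Delta$ from growing exponentially with $n$.

The evidence on this point is mostly numerical. Ref. [1] reconstructs Gaussian random chains of up to 12 qubits, and proves that at a fixed size one successful example implies $\Delta>0$ almost everywhere. That argument gives no rate, and its authors note that in infinite volume it does not pass between phases. Ref. [5] finds algebraically closing gaps in localized chains.

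Rigorous algorithms exist for Gibbs states at inverse temperature $\beta$ [6–8], including an optimal one for chains [9]. Their cost is at least exponential in $\beta$, as it must be in the worst case [10], so they give no guarantee for ground states. For random Hamiltonians, Ref. [11] shows that no other local operator nearly commutes with $H$. This suffices for learning from dynamics, but two operators that are far from commuting can still share an eigenvector.

We know of no lower bound on $\Delta$ for ground states of long random chains at general interaction strength. Section II describes such a bound, and Section III discusses its limits. The appendices contain the formal statements and proofs.

### A. Problem statement

Consider an open chain of $n$ qubits with Hamiltonian

$$
H=\sum_x f_x\cdot\sigma_x+\sum_x\sum_{a,a'=1}^3 g_x^{aa'}\sigma_x^a\sigma_{x+1}^{a'}=\sum_{j=1}^{12n-9}c_jP_j .
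$$

The $c_j$ are independent Gaussians with arbitrary means in $[-1,1]$ and a common variance $s^2>0$ that does not depend on $n$. This includes the open-chain version of the ensemble in Ref. [1]. It also describes a device drawn from a Gaussian prior around a design Hamiltonian, as in Ref. [4].

A *steady state* is a state commuting with $H$. Fix $\beta_0>0$. An *equilibrium state* is either a Gibbs state with $\beta\ge\beta_0$ or any state supported on the ground space. The learner receives copies of one equilibrium state $\rho$ and need not know its temperature.

Following Ref. [3], define

$$
K_{A,j}=\operatorname{Tr}\big(\rho\,\mathrm i[A,P_j]\big),
$$

where $A$ runs over the Pauli strings contained in six consecutive sites. Then $Kc=0$. Let $\Delta$ be the second smallest eigenvalue of $K^{\mathsf T}K$. The *correlation matrix* of Ref. [1] is a different matrix, namely that of the form $w\mapsto\operatorname{Var}_\rho(W)$ with $W=\sum_jw_jP_j$.

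There are three obstacles to bounding $\Delta$. First, no worst-case bound exists, since all positive combinations of the $\sigma_x^3$ have the same ground state. Second, a competing vector $w$ may depend on $c$ and has equally many parameters, which defeats a direct union bound. Third, we have no usable description of the ground state of a strongly interacting random chain.

## II. Results

### A. Summary of main results

Throughout, $C$ denotes an absolute constant that may change between statements. "Large" means larger than a threshold depending only on $s$ and $\beta_0$.

Our main result (Theorem 3) is that for large $n$, with probability at least $1-1/n$ over $H$, every equilibrium state satisfies

$$
\Delta\ge \exp[-(\log n)^C]. \tag{1}
$$

For ground states, the gap of the correlation matrix obeys the same bound.

Equation (1) follows from a local estimate (Theorem 2). Fix an interval of $\ell$ sites, with $\ell$ large and $n\ge243\ell^3$. Except with probability exponentially small in $\ell$, the nearby constraints determine its couplings up to scale, amplifying errors by at most $e^{\ell^C}$.

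### B. Using rare regions

We construct an eight-site Hamiltonian whose ground state determines its couplings from constraints on the six inner sites. A large multiple of it keeps this property when embedded in any chain. Gaussian disorder produces approximate copies of this block, which we call *anchors*, at positive density. They are rare regions in the sense of Griffiths [12].

If $Kw\approx0$, then $W$ is nearly proportional to $H$ on each anchor. This lets us cut $\mathrm i[H,W]$ into pieces $J$ supported between anchors. A double-commutator estimate, of the kind used for low-lying excitations [13], shows that each piece nearly annihilates $\rho$.

### C. Using the surrounding spins

It remains to show that $J$ is small. Theorem 1 states that on an interval of $\ell$ sites, in a sufficiently long random chain, with high probability

$$
\operatorname{Var}_\rho(J)\ge e^{-\ell^C}\|J\|^2
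$$

for every steady state and every traceless Hermitian $J$ of range three.

The proof uses $\ell^3$ random fields outside the interval, which outnumber the parameters of $J$. Repeated commutators carry $J$ to those fields along operator strings like those in proofs of non-integrability [14]. We extract polynomial relations from the strings and eliminate both $J$ and the state by counting dimensions, as in the polynomial method [15]. A small variance then forces a polynomial of modest degree to be tiny at the random fields, which is unlikely.

### D. Sample complexity upper bound

As in Ref. [4], we measure error by the infidelity $1-(c\cdot\hat c)^2/(\|c\|_2^2\|\hat c\|_2^2)$. For large $n$, the least right singular vector of the empirical $K$ has infidelity at most $\varepsilon$, with high probability, after

$$
\varepsilon^{-1}\exp[(\log n)^C]
$$

copies have been measured in single-qubit Pauli bases (Corollary 1). For the infinite chain, almost surely every limit of finite-chain equilibrium states determines $H$ up to scale (Corollary 2).

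## III. Discussion

For Gaussian chains, the exponential ill-conditioning raised as a possibility in Ref. [4] does not occur with our constraints, even with one state and no control fields.

The bound is quasi-polynomial, and we have not proved a polynomial one. The constants are very large, so the result concerns scaling and does not give a practical measurement budget. It also uses more rows than the square constraint matrix of Ref. [4].

The proof needs disorder that can produce anchors, and it needs one dimension so that anchors disconnect the system. Bounded weak disorder, higher dimensions and excited states remain open. Theorem 1 already covers excited states, so for them only the anchoring and cutting steps are missing.

## Appendix A: Probabilistic preliminaries

We write $\operatorname{ad}_H=[H,\cdot]$, and $\operatorname{poly}(\ell)$ for a quantity at most $\ell^C$. The first lemma is a standard small-value estimate.

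**Lemma 1.** Let $t_1,\dots,t_T$ be independent Gaussians with variance $s^2$ and means in $[-3,3]$. Let $\pi$ be a complex polynomial of degree less than $Q$ in each variable, with a coefficient of modulus at least $A$. For $0<\eta<1/2$, we have $|\pi(t)|\ge A(\eta/2)^{QT}$ except with probability $O_s(QT\eta)$.

*Proof.* In one variable, write $\pi(t)=a\prod_i(t-\zeta_i)$. Every coefficient has modulus at most $2^Q|a|\prod_i\max(1,|\zeta_i|)$. The Gaussian density is $O_s(1/(1+|t|))$, so the event $|t-\zeta_i|<\eta\max(1,|\zeta_i|)$ has probability $O_s(\eta)$. In several variables, substitute one variable at a time, following a largest coefficient. ∎

**Lemma 2.** Fix a window of at most $\ell^4$ consecutive sites, with $\ell$ large and $n\ge4$. With probability at least $1-e^{-2\ell}$, $H$ is *regular* there, meaning:

- (a) All couplings have modulus at most $e^\ell$.
- (b) The singular values of each $g_x$, and their pairwise differences, are at least $e^{-O(\ell)}$.
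- (c) For every operator $X$ on two adjacent sites and every vector $v$,
$$\sum_{i=0}^{255}\|\operatorname{ad}_H^i(X)v\|^2\ge e^{-O(\ell)}\|X\|^2\|v\|^2 .$$

*Proof.* Part (a) is a Gaussian tail bound. For (b), apply Lemma 1 with $\eta=e^{-3\ell}$ to $\det g_x$ and to the discriminant of $g_x^{\mathsf T}g_x$.

For (c), we first give one example. Take the given pair of sites and an adjacent pair. Put Bell-diagonal Hamiltonians on the two pairs, with nondegenerate sum, and add $\lambda\,\sigma\cdot\sigma$ on the middle bond. Set all other couplings to zero.

The three Paulis on one qubit map a Bell state to the other three. By first-order perturbation theory, the $4\times4$ coefficient matrix of each eigenvector has determinant $a\lambda^3+O(\lambda^4)$ with $a\ne0$. For small $\lambda\neq0$, therefore, no nonzero $X$ annihilates an eigenvector.

Suppose $X\neq0$ and $\operatorname{ad}_H^i(X)v=0$ for $i\le255$. By Cayley–Hamilton this holds for all $i$, so $Xe^{-\mathrm iHt}v=0$ for all $t$. Separating frequencies gives $v=0$.

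For general $H$, restrict to the bounded set of sites reached by these commutators. The components of $\operatorname{ad}_H^i(X)v$ are bilinear forms in $(X,v)$ with coefficients polynomial in $c$. At the example, the Nullstellensatz gives a $k$ such that their multiples span all polynomials of bidegree $(k,k)$. Choose a maximal minor $\pi(c)$ of this spanning system that is nonzero at the example.

Cramer's rule expresses $\pi(c)$ times any monomial of bidegree $(k,k)$ as a combination of the forms with polynomial coefficients. Apply this to the $k$th power of the product of the largest entries of $X$ and $v$. This proves (c) whenever $|\pi(c)|\ge e^{-O(\ell)}$ and the nearby couplings are at most $e^\ell$. As an operator inequality, (c) extends to the whole chain.

Only finitely many polynomials $\pi$ are needed, including those for sites near an end. Lemma 1 and a union bound finish the proof. ∎

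## Appendix B: Unique continuation

An operator has *range three* if it is a sum of Pauli strings, each contained in three consecutive sites.

**Theorem 1.** Let $\ell$ be large, let $n\ge9\ell^3$, and fix an interval $I$ of at most $\ell$ sites. With probability at least $1-e^{-\ell}$, every steady state $\rho$ and every traceless Hermitian range-three operator $J$ supported in $I$ satisfy

$$\operatorname{Var}_\rho(J)\ge e^{-\ell^C}\|J\|^2 .$$

In this appendix set

$$T=\ell^3,\qquad L=T^3,\qquad b=1022,\qquad p_*=\ell+b,\qquad \tau=\frac{L}{8bT}.$$

Write $A\lesssim B$ for $A\le e^{O(T\ell)}B$, and call $A$ *moderate* if $A\lesssim1$. Since $\tau/(T\ell)\to\infty$, a factor $e^{-\tau}$ overcomes any moderate factor.

After reflecting and relabelling, $I\subseteq\{1-\ell,\dots,0\}$ and the chain contains sites $1,\dots,4T$. We apply Lemma 2 to the $\ell^4$ sites nearest $I$, or to the whole chain if it is shorter. We normalize $J$ so that its largest Pauli coefficient has modulus one.

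### 1. Strings and probes

Let $h_x$ be the bond term on $(x,x+1)$ plus the field on $x+1$. The leftmost field is a term by itself. If $Y=(Y^1,Y^2,Y^3)$ acts to the left of $x$, then

$$
[h_x,\sigma_x\cdot Y]=\sigma_{x+1}\cdot\big(g_x^{\mathsf T}\mathcal C_xY\big),\qquad \mathcal C_xY=2\mathrm i\,Y\times\sigma_x. \tag{B1}
$$

The block matrix $\mathcal C_x$ is a multiple of the Heisenberg coupling between a spin 1 and a spin 1/2, and has eigenvalues $-2$ and $4$. Products of $O(T)$ matrices $g_x^{\mathsf T}\mathcal C_x$ therefore have moderate norms and moderate inverses.

Divide sites $T,\dots,4T-1$ into $T$ consecutive triples, called *probes*. Give the probe $(d,d+1,d+2)$ the unit axes

$$e_d\parallel g_d\hat e_3,\qquad e_{d+1}=\hat e_1,\qquad e_{d+2}\parallel g_{d+1}^{\mathsf T}\hat e_3,$$

where the $\hat e_a$ are coordinate vectors. Given a triple $V$ acting on sites $\le y$, with $y\le b$, define

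$$Y_{y+1}=V,\qquad Y_{x+1}=g_x^{\mathsf T}\mathcal C_xY_x,\qquad F_d(V)=[e_d\cdot\sigma_d,\ \sigma_d\cdot Y_d].$$

The three outputs of a probe determine $V$ by left multiplication with moderate operators. Indeed, with $Y=Y_{d+1}$,

$$
\begin{aligned}
F_d&=Y^3/\|g_d\hat e_3\|,\\
F_{d+1}&=2\mathrm i\,(\sigma_{d+1}^3Y^2-\sigma_{d+1}^2Y^3),\\
F_{d+2}&=4\sigma_{d+1}^3\,\big[(e_{d+2}\times g_{d+1}^{\mathsf T}\hat e_2)\cdot\sigma_{d+2}\big]\,Y^1+(\text{terms in }Y^2,Y^3).
\end{aligned}\tag{B2}
$$

This system is triangular. The length of the cross product is at least the smallest singular value of $g_{d+1}$.

Next define scales on the probe sites by

$$L_T=L,\qquad L_d=L_{d-1}\frac{bd+1/2}{bd-1/2},\qquad \Phi(\mu)=\max\Big\{0,\ \max_dL_d(\mu-d)\Big\}.$$

Then $L\le L_d\le2L$ and $L_d-L_{d-1}\ge2\tau$. The lines with indices $d-1$ and $d$ cross at $\mu=(b+1)d-\frac12$.

Say that an integer $\mu$ *belongs to* $d$ if $0\le\mu-(b+1)d\le b$. In that case line $d$ attains $\Phi(\mu)$ and exceeds every other line by at least $\tau$. Also, $\Phi$ is nondecreasing and has slope at least $L$ on $[T,\infty)$.

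For probe $j$, put $G_j=\sum_{d\in j}e^{L_d}\,e_d\cdot\sigma_d$. Write

$$H=H_0+\sum_{j=1}^Tz_jG_j,$$

where the coupling vector of $H_0$ is orthogonal to that of each $G_j$. The axes depend only on the bonds, and the fields are isotropic Gaussians independent of the bonds. Conditional on $H_0$, the numbers $z_j\|G_j\|_2$ are therefore independent Gaussians as in Lemma 1. Here $\|G_j\|_2\in[e^L,2e^{2L}]$ is the norm of the coupling vector.

If $H$ is regular, then $|z_j|\le1$. Moreover, $H_0$ inherits (a) up to a factor 3, inherits (b), and inherits (c) near $I$. We fix an $H_0$ with these three properties and treat the $z_j$ as indeterminates.

For a polynomial $F$ with operator or block-operator coefficients, let $|F|$ be the sum of their norms. This norm is submultiplicative and is unchanged by multiplication by a monomial. Let $\mathbf J$ be the column of polynomials $\operatorname{ad}_H^rJ$ for $1\le r\le r_*=5(b+1)T$.

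### 2. Polynomial relations

**Lemma 3.** There are $q=\operatorname{poly}(\ell)$ and $\Gamma=e^{\operatorname{poly}(\ell)}$ with the following property. For every normalized $J$ and every set $\mathcal B$ of $p_*^2+1$ probes,

$$
z_{\mathcal B}^q\,\mathbb 1=E+\mathbf C\mathbf J,\qquad |E|\le\tfrac14,\quad|\mathbf C|\le\Gamma, \tag{B3}
$$

where $z_{\mathcal B}=\prod_{j\in\mathcal B}z_j$. The polynomials $E$ and $\mathbf C$ have degree $\operatorname{poly}(\ell)$, and their coefficients act within distance $O(T)$ of $I$.

*Proof.* Write $J=\sum_{x\in I}\sigma_x\cdot X_x$, where the triple $X_x$ acts on sites $x-2,x-1$. Put $\xi_x=\max_a\|X_x^a\|$.

*Step 1: expansion.* Expand $\operatorname{ad}_H^rJ$ into words. The letters are commutators with the terms $h_x$ of $H_0$ and with the probe terms $z_je^{L_d}e_d\cdot\sigma_d$. The number of nonzero words is moderate. So is the norm of each word, apart from its factors $e^{L_d}$.

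Let $\mathcal L_y=\sum_{x<y}\operatorname{ad}_{h_x}$, and define triples independent of $z$ by

$$U^a_{y,k,i}=\mathcal L_y^i\big[(g_y^{\mathsf T}\sigma_y)^a,\ \mathcal L_y^kJ\big].$$

Set $U_{y,k,i}=0$ for $k<0$, and call $k+i-y$ its *order*. The term of $J$ ending at $x$ contributes only if $k\ge y-x$, that is, only at orders at least $i-x$. Its contribution has norm $\lesssim\xi_x$.

Fix $1\le y\le b$. Let $R_{y,r}$ collect the words in which $h_y$ is absent, and those in which each of $h_1,\dots,h_y$ occurs at least twice.

In any other nonzero word, all of $h_1,\dots,h_y$ occur. Let $y'\le y$ be the largest index for which $h_{y'}$ occurs exactly once. Only letters to the left of this bond can precede it. After it, left and right letters act on separate tensor factors. Summing over their interleavings gives

$$
\operatorname{ad}_H^rJ=\sum_{y'=1}^y\ \sum_{k+i+m=r-1}\binom{m+i}{i}\,S_{y',y,m}\cdot U_{y',k,i}+R_{y,r}. \tag{B4}
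$$

Here $S^a_{y',y,m}$ is the sum, applied to $\sigma^a_{y'+1}$, of all length-$m$ words in right letters that contain each of $h_{y'+1},\dots,h_y$ at least twice.

A word whose farthest probe letter is at $d$ must spend one letter on each bond leading to $d$, as well as the required repetitions. Every other letter contributes a factor of at most $e^{L_d}$. If $U_{y',k,i}$ has order $p'$, this gives

$$
|S_{y',y,m}|\lesssim e^{\Phi(r-p'-y+y')},\qquad |R_{y,r}|\lesssim\sum_x\xi_x\,e^{\Phi(r+x-y)}. \tag{B5}
$$

*Step 2: weights.* Choose probes from $\mathcal B$ with first sites $d_0>d_1>\dots>d_{p_*}$, spaced at least $3p_*$ apart. The probe at $d_p$ will isolate order $p$. Define

$$\varrho_0=1,\qquad \varrho_{p+1}=\varrho_p\exp(L_{d_p-p_*-1})\quad(0\le p<p_*).$$

Suppose $\mu$ belongs to a site of the probe at $d_p$. Within distance $p_*$ of $\mu$, the slopes of $\Phi$ are values $L_d$ with $|d-d_p|\le p_*$. The increments of $\log\varrho$ after index $p$ are smaller than these slopes by at least $2\tau$. The increments before $p$ are larger by at least $2\tau$. Hence

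$$
\varrho_{p'}\,e^{\Phi(\mu+p-p')}\le e^{-\tau}\varrho_p\,e^{\Phi(\mu)}\qquad(0\le p'\le p_*,\ p'\ne p). \tag{B6}
$$

Let $\nu=\max_x\xi_x/\varrho_{-x}$. Let $\mathbf V$ be the column of all triples

$$V_{y,p,i}=\frac{e^{-(b-y)L/2}}{\nu\varrho_p}\,U_{y,\,p+y-i,\,i},\qquad 1\le y\le b,\quad0\le p\le p_*,\quad0\le i\le b.$$

*Step 3: a left inverse for $\mathbf V$.* Let $x$ attain $\nu$, and put $k=b-x$. Terms of $J$ ending to the left of $x$ do not contribute to $U_{b,k,i}$. Terms ending at $x'>x$ satisfy $\xi_{x'}\le e^{-L}\xi_x$. By (B1),

$$U_{b,k,i}=\mathcal L_b^i(\mathcal TX_x)+(\text{error of norm}\lesssim e^{-L}\xi_x),$$

where $\mathcal T$ is a product of matrices $g^{\mathsf T}\mathcal C$.

Apply the Leibniz rule to $X_x=\mathcal T^{-1}(\mathcal TX_x)$. It expresses $\mathcal L_b^iX_x$ as a moderate left combination of the $\mathcal L_b^{i'}(\mathcal TX_x)$ with $i'\le i$. For $i\le255$ we have $\mathcal L_b^iX_x=\operatorname{ad}_H^iX_x$. Property (c), after absorbing the error, therefore gives

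$$\xi_x\|v\|\lesssim\max_{i\le255}\|U_{b,k,i}v\|\quad\text{for all }v.$$

Since $\nu\varrho_{i-x}\le e^{510L}\xi_x$ for these $i$, there is a block row $\mathbf D$, independent of $z$, with

$$
\mathbf D\mathbf V=\mathbb 1,\qquad \|\mathbf D\|\lesssim e^{510L}. \tag{B7}
$$

*Step 4: the dominant terms.* Fix $y$ and $p$. Let $j$ be the probe at $d_p$, let $d$ be one of its sites, and let $\mu$ belong to $d$. Take $r=\mu+p$ in (B4) and multiply by $e^{-(b-y)L/2}/(\nu\varrho_pe^{\Phi(\mu)})$. By (B5), (B6) and $\xi_x\le\nu\varrho_{-x}$, the terms behave as follows.

- The remainder $R_{y,r}$ contributes norm $\lesssim e^{-(b-y)L/2-yL}\le e^{-bL/2}$.
- In a term with $i>b$ or $p'>p_*$, every contributing $x$ has $p'\ge b+1-x$. These terms contribute norm $\lesssim e^{-(b+1)L}$.
- Any other term with $(y',p')\ne(y,p)$ is a left multiple of $V_{y',p',i}$ with coefficient $\lesssim e^{-\tau}$. For $p'\neq p$ this follows from (B6). For $y'<y$ there is a factor $e^{-(y-y')L/2}$.
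- For $(y',p')=(y,p)$, the leading word in $S$ is $h_{y+1},\dots,h_{d-1}$ followed by $\mu-d$ probe letters at $d$. Any other word has a different farthest probe letter, has none, or replaces a letter at $d$ by a smaller one. Its coefficient is $\lesssim e^{-\tau}$.

Since $F_d$ anticommutes with $e_d\cdot\sigma_d$, the leading words sum to

$$
z_j^{\mu-d}\,(2e_d\cdot\sigma_d)^{\mu-d-1}\sum_{i=0}^b\binom{\mu-y-1+i}{i}F_d(V_{y,p,i}). \tag{B8}
$$

*Step 5: solving.* Multiply each equation by a monomial so that the prefactor in (B8) becomes $z_{\mathcal B}^{r_*}$, and remove the invertible power of $2e_d\cdot\sigma_d$.

As $\mu$ runs through the $b+1$ integers belonging to $d$, the binomial coefficients form a matrix of determinant one. This holds because column $i$ is a polynomial in $\mu$ of degree $i$ with leading coefficient $1/i!$. The inverse matrix is therefore moderate. Invert it, and then invert (B2). Doing this for all $y$ and $p$ gives

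$$z_{\mathcal B}^{r_*}\mathbf V=\mathbf E\mathbf V+\mathbf R+\mathbf C_0\mathbf J,\qquad |\mathbf E|\lesssim e^{-\tau},\quad|\mathbf R|\lesssim e^{-511L},\quad|\mathbf C_0|\le e^{\operatorname{poly}(\ell)}.$$

By (B7), $\mathbf R=\mathbf R\mathbf D\mathbf V$, and $\mathbf E_1=\mathbf E+\mathbf R\mathbf D$ has $|\mathbf E_1|\le\frac12$. The monomial is a scalar, so we may iterate the identity $t$ times and then multiply by $\mathbf D$:

$$z_{\mathcal B}^{tr_*}\mathbb 1=\mathbf D\mathbf E_1^t\mathbf V+\mathbf C\mathbf J,\qquad |\mathbf C|\le2\|\mathbf D\|\,|\mathbf C_0|.$$

Both $\|\mathbf D\|$ and $\|\mathbf V\|$ are at most $e^{\operatorname{poly}(\ell)}$, uniformly in $J$ and $\mathcal B$. A single choice $t=\operatorname{poly}(\ell)$ therefore gives (B3). ∎

### 3. Eliminating the operator and the state

*Proof of Theorem 1.* The operator $J$ has at most $48\ell$ real coefficients. Cover the normalized coefficient vectors by $e^{\operatorname{poly}(\ell)}$ cubes with normalized centres. Within a cube, parametrize $J$ affinely by variables $\theta_i\in[-1,1]$.

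The column $\mathbf J$ is linear in $J$, with $|\mathbf J|\le e^{\operatorname{poly}(\ell)}$ for each Pauli string. For a sufficiently small side length $e^{-\operatorname{poly}(\ell)}$, Lemma 3 at the centre of a cube gives

$$
z_{\mathcal B}^q\mathbb 1=E_{\mathcal B}(z,\theta)+\mathbf C_{\mathcal B}(z)\,\mathbf J(z,\theta),\qquad |E_{\mathcal B}|\le\tfrac12,\quad|\mathbf C_{\mathcal B}|\le\Gamma, \tag{B9}
$$

with $E_{\mathcal B}$ affine in $\theta$.

Call a monomial *reduced* if at most $p_*^2$ of its $z$-exponents are $q$ or larger. Start from $z^\alpha\mathbb 1$ with $\alpha\in\{0,\dots,Q-1\}^T$. In one round, treat every non-reduced term as follows: choose a factor $z_{\mathcal B}^q$ by a fixed rule, remove it, and multiply on the right by $E_{\mathcal B}$. Each round at least halves the total norm of the non-reduced terms. After $N$ rounds, discard those that remain, and call the result $Z_\alpha(z,\theta)$.

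For any unit vector $\psi$ and any point with $|z_j|,|\theta_i|\le1$, equation (B9) gives

$$
\|z^\alpha\psi-Z_\alpha(z,\theta)\psi\|\le2\Gamma\|\mathbf J(z,\theta)\psi\|+2^{-N}. \tag{B10}
$$

Each $Z_\alpha$ consists of reduced monomials. It has degree at most $N$ in $\theta$ and at most $N'=QT+N\operatorname{poly}(\ell)$ in $z$. Its coefficients act on a fixed set of $O(T)$ qubits. All the $Z_\alpha$ thus lie in a space of dimension at most

$$(C_1q)^T\,(N'+1)^{p_*^2}\,(N+1)^{48\ell},$$

for an absolute integer $C_1$.

Set $Q=4C_1q$. We will choose $N=\operatorname{poly}(\ell)$, so the last two factors together are $e^{O(\ell^2\log\ell)}\le2^T$. The $Q^T$ polynomials $Z_\alpha$ are then linearly dependent. Write $\sum_\alpha\pi_\alpha Z_\alpha=0$ with $\max_\alpha|\pi_\alpha|=1$. By (B10), the scalar polynomial $\pi(z)=\sum_\alpha\pi_\alpha z^\alpha$ satisfies

$$
|\pi(z)|\le Q^T\big(2\Gamma\|\mathbf J(z,\theta)\psi\|+2^{-N}\big). \tag{B11}
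$$

The polynomial $\pi$ depends only on $H_0$ and the cube. It does not depend on $\theta$ or $\psi$.

Apply Lemma 1, with $\eta$ equal to $e^{-3\ell}/(QT)$ divided by the number of cubes. Except with probability $O_s(e^{-3\ell})$, the actual values of $z$ satisfy

$$|\pi(z)|\ge\zeta:=\big(\eta e^{-2L}/4\big)^{QT}\ge e^{-\operatorname{poly}(\ell)}$$

for every cube. Since $\zeta$ does not depend on $N$, we can choose $N=\operatorname{poly}(\ell)$ with $Q^T2^{-N}\le\zeta/2$. Including the failure probability of Lemma 2, we conclude from (B11) that, with probability at least $1-e^{-\ell}$,

$$
\sum_{r=1}^{r_*}(\operatorname{ad}_H^rJ)^\dagger(\operatorname{ad}_H^rJ)\ \succeq\ e^{-\operatorname{poly}(\ell)}\,\mathbb 1 \tag{B12}
$$

for all normalized $J$.

If $[\rho,H]=0$, then $\operatorname{ad}_H$ is symmetric for the form $\operatorname{Tr}(\rho A^\dagger B)$. For $1\le r\le r_*$, Cauchy–Schwarz gives

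$$\operatorname{Tr}\rho\,(\operatorname{ad}_H^rJ)^\dagger(\operatorname{ad}_H^rJ)=\operatorname{Tr}\rho\,(J-\langle J\rangle)\operatorname{ad}_H^{2r}J\lesssim\sqrt{\operatorname{Var}_\rho(J)}.$$

Together with (B12) and $\|J\|\le48\ell$, this proves the theorem. ∎

## Appendix C: Anchors

From here on, $a,b,c,d,e$ used as indices are spin indices. We need one fact about the antisymmetric tensor $\epsilon_{bce}$.

**Lemma 4.** Let matrices $A,B,C$ act on the first, second and third indices of $\epsilon$, respectively. If the three results sum to zero, then $A,B,C$ differ by scalar matrices.

*Proof.* The hypothesis reads

$$\det(A^{\mathsf T}x,y,z)+\det(x,B^{\mathsf T}y,z)+\det(x,y,C^{\mathsf T}z)=0.$$

Setting $y=x$ shows that every $x$ is an eigenvector of $(A-B)^{\mathsf T}$. The other pairs are treated in the same way. ∎

**Lemma 5.** There is an open eight-site nearest-neighbour Hamiltonian $H_*$ with unique ground state $\psi$ and the following property. Let $W$ be a Hermitian nearest-neighbour operator with $\langle\psi|[A,W]|\psi\rangle=0$ for all $A$ on sites $2,\dots,7$. Then the terms of $W$ meeting those sites are a common multiple of the corresponding terms of $H_*$.

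*Proof.* Group the sites into four dimers. On each, let $|0\rangle$ be the singlet and $|a\rangle=\sigma_L^a|0\rangle=-\sigma_R^a|0\rangle$, where $L$ and $R$ label the two qubits. Write $|\mathbf 0\rangle$ for the product of singlets, and put

$$B_i[u]=\sum_{a,b}u^{ab}\sigma^a_{R,i}\sigma^b_{L,i+1},\qquad H(\lambda)=\sum_{i=1}^4\Omega_i+\lambda\sum_{i=1}^3B_i[v].$$

Here $v=\operatorname{diag}(1,2,3)$, and each $\Omega_i$ annihilates the singlet. On the triplet, $\Omega_3=\operatorname{diag}(1,1,1+\eta)$ and the other $\Omega_i$ are the identity. The ground state is analytic near $\lambda=0$:

$$\psi(\lambda)=|\mathbf 0\rangle-\lambda\sum_{i=1}^3B_i[t_i]|\mathbf 0\rangle+\lambda^2\psi_2+\cdots,\qquad \Omega_it_i+t_i\Omega_{i+1}=v.$$

Call an operator a *ring operator* if it is Hermitian and nearest-neighbour, with a constant and a bond between sites 8 and 1 also allowed.

*Claim.* For small $\eta\ne0$ and then small $\lambda\ne0$, the ring operators annihilating $\psi(\lambda)$ form a one-dimensional space.

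Suppose the claim fails along a sequence $\lambda\to0$. Then $W\mapsto W\psi(\lambda)$ is not injective on the hyperplane orthogonal to $H(0)$. Its maximal minors are analytic, so they vanish identically. Cramer's rule gives a nonzero analytic family $W(\lambda)$ in this hyperplane with $W(\lambda)\psi(\lambda)=0$. After dividing by a power of $\lambda$, we have $W(0)\ne0$. We obtain a contradiction by showing that $W(0)\propto H(0)$.

At order zero, separating the patterns of excited dimers gives $W(0)=M=\sum_iM_i$, with $M_i$ a Hermitian matrix on triplet $i$.

At first order, the constant and single-dimer terms of $W'(0)$ annihilate $|\mathbf 0\rangle$, and its closing bond vanishes. Its other bonds are $B_i[u_i]$, where

$$
u_i=M_it_i+t_iM_{i+1}^{\mathsf T}\quad\text{must be real.} \tag{C1}
$$

At second order, fix $i\in\{2,3\}$. Project onto states in which dimers $i-1$ and $i+1$ are excited and the dimer outside $\{i-1,i,i+1\}$ is not. The projection $\chi$ of $\psi_2$ satisfies

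$$
M\chi=\big(B_{i-1}[u_{i-1}]B_i[t_i]+B_{i-1}[t_{i-1}]B_i[u_i]\big)|\mathbf 0\rangle. \tag{C2}
$$

The same equation with $H(0)$ in place of $M$, and $v$ in place of both $u$'s, determines $\chi$.

Equation (C2) and the two adjacent conditions (C1) form a linear system for $(M_{i-1},M_i,M_{i+1})$. It has the solutions $(\Omega_{i-1},\Omega_i,\Omega_{i+1})$ and $(\mathbb 1,0,-\mathbb 1)$. We show that these span all solutions.

First take $\eta=0$, so that $t_i=v/2$. Let $A_i=\operatorname{Im}M_i$. Condition (C1) says that $A_i^{ab}v_b=v_aA_{i+1}^{ab}$. Exchanging $a$ and $b$ and using $v_a^2\ne v_b^2$ shows that all three matrices $M$ are real symmetric.

For any matrices $p,q$,

$$B_{i-1}[p]B_i[q]|\mathbf 0\rangle=\sum p^{ab}q^{cd}\,|a\rangle\big(\delta_{bc}|0\rangle+\mathrm i\epsilon_{bce}|e\rangle\big)|d\rangle .$$

The vector $\chi$ is this expression with $p=q=v$, with its two parts divided by 2 and 3, respectively. Put $N=v^{-1}M_{i-1}v$ and $N'=vM_{i+1}v^{-1}$.

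The $\delta$ part of (C2) gives $N+N'=2M_i$. The $\epsilon$ part says that

$$(N-3M_i,\ N'^{\mathsf T}-3M_i,\ 4M_i)$$

satisfies the hypothesis of Lemma 4. Thus $N-7M_i$ and $N'-7M_i$ are scalar. Their sum is $-12M_i$, so all three matrices $M$ are scalar, subject to one linear relation. The solution space is two-dimensional. Its dimension cannot increase for small $\eta$, so the two displayed solutions still span it.

Now compare the results for $i=2$ and $i=3$ on dimer 3. Since $\Omega_3$ is not scalar, the two multiples of $\Omega$ agree and the extra solution for $i=2$ is absent. Comparing on dimer 2 removes the extra solution for $i=3$. Hence $M\propto H(0)$, which proves the claim.

Take $H_*$ to be the traceless part of such an $H(\lambda)$. Write $\psi$ and $W\psi$ as $64\times4$ matrices $\Psi$ and $\Xi$, with columns indexed by sites 1 and 8. The matrix $\Psi$ has rank four at $\lambda=0$, and hence for small $\lambda$.

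The hypothesis on $W$ is $\Xi\Psi^\dagger=\Psi\Xi^\dagger$. Full column rank gives $\Xi=\Psi G$ with $G$ Hermitian. So $W\psi=Y\psi$ for a Hermitian $Y$ on sites 1 and 8. Apply the claim to the ring operator $W-Y$. ∎

Call eight consecutive sites an *anchor* if their 87 couplings are each within 1 of those of $\Lambda H_*$, and the 18 couplings on the two outgoing bonds have modulus at most 1. For fixed $\Lambda$, this event has probability bounded below, uniformly in the position and the means.

**Lemma 6.** There is a $\Lambda=\Lambda(\beta_0)$ with the following property. Let $\rho$ be an equilibrium state, and suppose $|(Kw)_A|\le\delta$ for all $A$ on the six inner sites of an anchor. Then there is an $\alpha$ with $|w_j-\alpha c_j|=O(\delta)$ for every term meeting those sites.

*Proof.* Write $H=\Lambda H_*+H_{\rm out}+V$, where $H_{\rm out}$ acts outside the anchor and $\|V\|\le105$. Let $E_*$ be the ground energy of $H_*$. Compare the free energy of $\rho$, or its energy for a ground state, with that of $|\psi\rangle\langle\psi|\otimes\rho_{\rm out}$. Subadditivity of entropy gives

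$$\Lambda\big(\operatorname{Tr}\rho H_*-E_*\big)\le210+\frac{8\log2}{\beta_0}.$$

The marginal on the anchor therefore tends to $\psi$, uniformly, as $\Lambda\to\infty$.

Consider the rows of $K$ on the inner sites, together with all columns that meet those sites. By Lemma 5, this submatrix has a one-dimensional kernel in the state $\psi$. For large $\Lambda$, its second smallest singular value in the state $\rho$ is bounded below. The restriction of $c$ is a nonzero null vector, and the lemma follows. ∎

## Appendix D: Spectral gap and sample complexity

For an interval $I$ of $\ell$ sites, let $I^+$ be the set of sites within distance $\ell$ of $I$. Let $w_I$ be the restriction of $w$ to terms supported in $I$.

**Theorem 2.** There is a $\gamma=\gamma(s,\beta_0)>0$ with the following property. Let $\ell$ be large, let $n\ge243\ell^3$, and fix an interval $I$ of $\ell$ sites. With probability at least $1-e^{-\gamma\ell}$, every equilibrium state and every real vector $w$ satisfy

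$$\min_\alpha\|w_I-\alpha c_I\|_2\le e^{\ell^C}\max_{\operatorname{supp}A\subseteq I^+}|(Kw)_A| .$$

*Proof.* Disjoint ten-site blocks contain anchors independently. With the stated probability, the following therefore hold together:

- $H$ is regular around $I^+$.
- Theorem 1 holds on $I^+$, with $3\ell$ in place of $\ell$.
- Each side of $I^+\setminus I$ contains an anchor or reaches an end of the chain.

Let $\delta$ be the maximum in the statement.

*Step 1: cutting.* Suppose the anchors occupy $x+1,\dots,x+8$ and $x'+1,\dots,x'+8$, and let $\alpha,\alpha'$ be their scalars from Lemma 6. Define $\widetilde W$ by replacing $w_j$ with $\alpha c_j$ on terms meeting sites $\le x+7$, and with $\alpha'c_j$ on terms meeting sites $\ge x'+2$. Make no replacement on a side that reaches an end of the chain.

Then $J=\mathrm i[H,\widetilde W]$ is traceless, has range three, and is supported in $[x+7,x'+2]\subseteq I^+$. The coefficients of $\widetilde W$ and $W$ that meet this support agree, except for $O(1)$ coefficients that differ by $O(\delta)$.

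Define $D(O)=\operatorname{Tr}\rho[O,[H,O]]$. The $O(\ell)$ Pauli strings in $J$ label rows of $K$, and their coefficients are at most $\|J\|$. Hence

$$
D(\widetilde W)=\operatorname{Tr}\rho\,\mathrm i[J,\widetilde W]\le O(\ell)\,\delta\,\|J\|. \tag{D1}
$$

*Step 2: $J$ is small.* Diagonalize $H$ and $\rho$ together, with eigenvalues $E_k$ and $p_k$. Put $\omega_{kl}=|E_k-E_l|$. In an equilibrium state,

$$D(O)=\sum_{k,l}|O_{kl}|^2\,\omega_{kl}\,|p_k-p_l|.$$

The inequality $\coth t\le1+1/t$ gives

$$\omega_{kl}(p_k+p_l)\le(\omega_{kl}+2/\beta_0)\,|p_k-p_l|,$$

and this also holds for ground states. Since $|J_{kl}|=\omega_{kl}|\widetilde W_{kl}|$, Cauchy–Schwarz yields

$$\operatorname{Tr}\rho J^2\le\tfrac12\sqrt{D(\widetilde W)D(J)}+D(\widetilde W)/\beta_0 .$$

Regularity gives $D(J)\le e^{O(\ell)}\|J\|^2$. If $J\ne0$, then (D1) and Theorem 1 imply

$$e^{-\operatorname{poly}(\ell)}\le\sqrt{\delta/\|J\|}+\delta/\|J\| .$$

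In all cases, $\|J\|\le e^{\operatorname{poly}(\ell)}\delta$.

*Step 3: recovering the couplings.* This step is a nearest-neighbour instance of the commutator gaps in Ref. [11], and we include a direct proof. Inside $I$ we have $\widetilde W=W$. Let $u_x$ denote the bond matrices of $W$. The coefficient of $\sigma^a_{x-1}\sigma^e_x\sigma^d_{x+1}$ in $J$ is a constant multiple of

$$\sum_{b,c}\epsilon_{bce}\big(g_{x-1}^{ab}u_x^{cd}-u_{x-1}^{ab}g_x^{cd}\big).$$

Write $u_{x-1}=g_{x-1}N$ and $u_x=N'g_x$, and remove the two outer factors $g$. What remains is a fixed linear function of $(N,N')$. By Lemma 4, it vanishes exactly when $N=N'$ is scalar. By regularity, $u_{x-1}$ and $u_x$ are therefore within $e^{O(\ell)}\|J\|$ of a common multiple of $g_{x-1}$ and $g_x$. Moving along $I$ gives a single multiple $\alpha$ for all bonds, with an error of the same form.

Now consider the fields of $W-\alpha H$. Up to such an error, the two-site coefficients of $J$ on bond $x$ form a constant multiple of $Fg_x+g_xF'$. Here $F$ and $F'$ are antisymmetric, and their entries are, up to sign, the field components at $x$ and $x+1$.

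Pass to singular vector bases of $g_x$, with singular values $s_a$. The $(a,b)$ and $(b,a)$ entries give a $2\times2$ system for $(F_{ab},F'_{ab})$ with determinant $\pm(s_a^2-s_b^2)$. Property (b) bounds both fields by $e^{O(\ell)}\|J\|$. ∎

**Theorem 3.** For large $n$, with probability at least $1-1/n$ over the Gaussian chain of Section I A, every equilibrium state has $\Delta\ge\exp[-(\log n)^C]$. For ground states, the second smallest eigenvalue of the correlation matrix obeys the same bound.

*Proof.* Take $\ell=\lceil3\gamma^{-1}\log n\rceil$. By a union bound, the event in the proof of Theorem 2 holds for all intervals of length $\ell$ with probability at least $1-1/n$.

Consecutive intervals share a bond of norm at least $e^{-O(\ell)}$, so their scalars $\alpha$ differ by at most $e^{\operatorname{poly}(\ell)}\|Kw\|_\infty$. Summing along the chain gives

$$\operatorname{dist}(w,\mathbb Rc)\le n^2e^{\operatorname{poly}(\ell)}\|Kw\|_\infty .$$

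This proves the bound on $\Delta$. The uncertainty relation gives $\operatorname{Var}_\rho(W)\ge\frac14\|Kw\|_\infty^2$, and $\operatorname{Var}_\rho(H)=0$ in a ground state. The second statement follows. ∎

For the sampling cost we use Theorem 3 of Ref. [4]. It states that random single-qubit Pauli measurements on $2\cdot3^k\log(3m/\delta)/[\eta^2(1-\eta)]$ copies estimate $m$ Pauli expectations of weight at most $k$ to within $\eta$, except with probability $\delta$.

**Corollary 1.** Suppose we are given copies of an equilibrium state of the Gaussian chain, and let $0<\varepsilon<1$.

1. For large $n$, $\varepsilon^{-1}\exp[(\log n)^C]$ copies suffice to estimate $c$ to infidelity $\varepsilon$, with probability at least $1-2/n$.
2. Under the hypotheses of Theorem 2, $\varepsilon^{-1}e^{\ell^C}$ copies suffice to estimate $c_I$ to infidelity $\varepsilon$, with probability at least $1-2e^{-\gamma\ell}$.

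*Proof.* Each entry of $K$ is zero or $\pm2$ times a Pauli expectation of weight at most seven. Each row and column has $O(1)$ entries of the second kind. Entrywise accuracy $O(\eta)$ therefore gives $\|\hat K-K\|\le\eta$.

For the first statement, a unit least right singular vector $\hat c$ of $\hat K$ satisfies $\|K\hat c\|_2\le2\eta$. Its infidelity is at most $4\eta^2/\Delta$, and Theorem 3 applies.

For the second, keep the rows supported in $I^+$ and the columns that meet $I^+$. Minimize $\|\hat Kw\|_2^2+\eta^2\|w\|_2^2$ subject to $\|w_I\|_2=1$. By regularity, the rescaled true couplings give a value at most $e^{O(\ell)}\eta^2$. The minimizer thus has $\|Kw\|_2\le e^{O(\ell)}\eta$, and Theorem 2 applies. ∎

**Corollary 2.** Draw the Gaussian couplings on $\mathbb Z$. Almost surely, the following holds for every state that is a local limit point of equilibrium states on $[-n,n]$: the only nearest-neighbour coupling sequences $w$ with $Kw=0$ are the multiples of $c$.

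*Proof.* Take nested intervals of length $\ell$ centred at the origin, and place the probes on their right. The event used in Theorem 2 depends only on couplings within distance $O(\ell^3)$, so it is the same for all sufficiently large $n$. By Borel–Cantelli, it holds almost surely for all large $\ell$.

Each inequality in Theorem 2 involves finitely many local expectation values and so passes to the limit. If $Kw=0$, then $w$ is proportional to $c$ on all these intervals, and hence on $\mathbb Z$. ∎
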